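# Sparsity-aware sphere decoding: The typical complexity for binary alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barik and Vikalo computed the expected number of nodes visited by the sparsity-aware sphere decoder. We determine, to exponential order, the number that it visits on a typical instance. We consider the binary alphabet, an $n\times m$ i.i.d. Gaussian matrix with $n\ge m$, Gaussian noise, and a fixed search radius. When $n$, the sparsity bound, the noise variance and the radius scale proportionally to $m$, and the radius exceeds the threshold below which the tree is empty, the number of nodes is $e^{m\Theta+o(m)}$ with probability tending to one. The exponent $\Theta>0$ is an explicit maximum over four real parameters. The formula holds at every aspect ratio $n/m\ge1$, every positive sparsity ratio and every signal-to-noise ratio, and it includes the classical decoder. At fixed signal-to-noise ratio, either $\Theta$ equals the exponent of exhaustive search, or the expected complexity exceeds the typical one by an exponential factor. We also treat square systems whose signal-to-noise ratio grows while the radius remains much larger than $\log m$.

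## I. Introduction

Let $\mathbf y=\mathbf H\mathbf x_\star+\boldsymbol\nu$, where $\mathbf H\in\mathbb R^{n\times m}$, $n\ge m$, the vector $\mathbf x_\star$ is binary, and $\boldsymbol\nu$ is noise. The sparse integer least-squares problem is
$$
\min_{\mathbf x\in\{0,1\}^m}\|\mathbf y-\mathbf H\mathbf x\|^2\quad\text{subject to}\quad\|\mathbf x\|_0\le l. \tag{1}
$$
It models, for example, the detection of active users and of nonzero channel taps. The sparsity-aware sphere decoder of Barik and Vikalo [1] solves (1) by adding a sparsity test to the tree search of Fincke and Pohst [2]. Its running time is governed by the random number $N$ of surviving tree nodes.

For Gaussian data, Hassibi and Vikalo [3] found the mean and variance of the complexity of the classical decoder. Theorem 1 of [1] gives the mean under the sparsity constraint, and [1] asks for further information about the distribution. Jaldén and Ottersten [4] showed that the mean for the classical decoder grows exponentially at every fixed signal-to-noise ratio (SNR), and studied its rate by large deviations. Tail behavior has been analyzed in fixed dimension, for infinite lattices [5] and as the SNR grows [6]. Enumeration on Haar-random lattices, a different model, is studied in [7]. These results do not identify the size of $N$ on a typical large instance of (1).

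We prove that, in the proportional Gaussian regime (3) below, $m^{-1}\log N$ converges in probability to an explicit constant. We also determine, at fixed SNR, exactly when this constant agrees with the growth rate of the mean in [1]. To our knowledge, these results are new even without the sparsity constraint.

Counting the nodes at one level of the tree is a spin-glass problem. Our functional is a version of the Thouless–Anderson–Palmer free energy [8], and its stationary points have the replica-symmetric form predicted for multiuser detectors by Tanaka [9]. Variational formulas for related Ising perceptron models have recently been obtained [10], [11]; we do not use them. The main new step is Lemma 1. It shows that optimality *over the levels of the tree* forces the replica-symmetric form and the two stability inequalities that the proof needs. No high-temperature hypothesis is therefore required.

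The other steps adapt known ideas. Bounding a partition function through many replicas around a center is due to Subag [12], and Ramsey's theorem is used to select such replicas in [13]. Gordon's inequality is applied to the free energy of linear models in [14]. The second moment method conditioned on a message-passing iteration comes from [15], [16], with refinements in [17]. Amplifying a second moment estimate by concentration goes back to Frieze [18].

Section II describes the algorithm and the model. Section III gives the typical complexity, and Section IV compares it with the mean. Section V treats square systems at high SNR, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Algorithms

### A. Sparsity-aware sphere decoding

Write $\mathbf H=\mathbf Q_1\mathbf R$, with $[\mathbf Q_1\ \mathbf Q_2]$ orthogonal and $\mathbf R$ upper triangular, and put $\mathbf z=\mathbf Q_1^T\mathbf y$. A superscript $k$ on $\mathbf z$ or $\mathbf x_\star$ selects the last $k$ entries, and $\mathbf R_k$ is the lower right $k\times k$ block of $\mathbf R$. With search radius $d$, a node $\mathbf x\in\{0,1\}^k$ at level $k$ survives if
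$$
\|\mathbf x\|_0\le l\quad\text{and}\quad\|\mathbf Q_2^T\mathbf y\|^2+\|\mathbf z^k-\mathbf R_k\mathbf x\|^2\le d^2 .
$$
Let $N_k$ be the number of survivors at level $k$, and let $N=\sum_{k=1}^mN_k$. One pass of the decoder costs $N+1$ operations up to a polynomial factor. The parent of a survivor also survives, so, with $N_0=1$,
$$
N_k\le2^{k-k'}N_{k'}\qquad(0\le k'\le k). \tag{2}
$$
The choice $l=m$ gives the classical decoder.

### B. Random model

Throughout, $\mathbf H$ has i.i.d. $\mathcal N(0,1)$ entries, $\boldsymbol\nu\sim\mathcal N(0,\sigma^2\mathbf I)$, and $\mathbf x_\star\in\{0,1\}^m$ has exchangeable entries. The three are independent. Except in Section V, we let $m\to\infty$ with
$$
\begin{gathered}
\frac nm\to1+c,\quad\frac{\sigma^2}m\to s,\quad\frac{d^2}{m^2}\to D,\quad\frac lm\to\lambda,\quad\frac{\|\mathbf x_\star\|_0}m\xrightarrow{\ \mathbb P\ }p,\\
c\ge0,\qquad s\ge0,\qquad D>cs,\qquad0<\lambda\le1 .
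\end{gathered} \tag{3}
$$
Fixed SNR corresponds to $s>0$. Put $\lambda_*=\min(\lambda,1/2)$. The uniform prior on $l$-sparse vectors used in [1] has $p=\lambda_*$, and the radius $d^2=\alpha n\sigma^2$ has $D=\alpha(1+c)s$. If $D<cs$, then $\|\mathbf Q_2^T\mathbf y\|>d$ and the tree is empty with high probability (w.h.p.), meaning with probability tending to one.

Projecting orthogonally to the first $m-k$ columns of $\mathbf H$ gives the reduction used in [3]. With $r=n-m+k$, the first $k$ levels form the search tree of the problem
$$
\mathbf y_k=\mathbf G\mathbf x_\star^k+\boldsymbol\nu_k, \tag{4}
$$
where $\mathbf G$ is $r\times k$ with i.i.d. $\mathcal N(0,1)$ entries, $\boldsymbol\nu_k\sim\mathcal N(0,\sigma^2\mathbf I_r)$, and $\mathbf G,\boldsymbol\nu_k,\mathbf x_\star^k$ are independent. In particular, $N_k$ counts the $l$-sparse binary $\mathbf x$ with $\|\mathbf y_k-\mathbf G\mathbf x\|\le d$. For each fixed $\mathbf x$, given $\mathbf x_\star$,
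$$
\|\mathbf y_k-\mathbf G\mathbf x\|^2\sim(\sigma^2+\|\mathbf x-\mathbf x_\star^k\|^2)\,\chi_r^2 . \tag{5}
$$
Theorem 1 of [1] evaluates $\mathbb EN_k$ by summing the resulting probabilities.

## III. Typical Complexity of Sparsity-Aware Sphere Decoding

### A. The exponent

Logarithms are natural. Let $h$ be the binary entropy function. Set $I(t)=t-1-\log t$ for $0<t\le1$ and $I(t)=0$ for $t\ge1$.

Let $X\sim\mathrm{Bernoulli}(p)$ and $Z\sim\mathcal N(0,1)$ be independent. A *profile* consists of a number $\kappa\in[0,1]$ and a joint law of $(X,Z,M)$ with $M\in[0,1]$ and $\kappa\,\mathbb EM\le\lambda$. Associate with it the numbers
$$
\begin{gathered}
S=\kappa\,\mathbb Eh(M),\quad\chi=\kappa\,\mathbb E[M(1-M)],\quad Q=\kappa\,\mathbb E(M-X)^2,\quad W=\kappa\,\mathbb E[ZM],\\
\rho=c+\kappa,\qquad\zeta=\sqrt{\rho(Q+s)}-W .
\end{gathered}
$$
The Cauchy–Schwarz inequality gives $\zeta\ge0$. Define
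$$
F_\beta=S+\frac\beta2(D-\zeta^2)-\frac\rho2\log(1+\beta\chi),\qquad F=\inf_{\beta\ge0}F_\beta . \tag{6}
$$
If $\chi>0$, then $F=-\infty$ when $\zeta^2\ge D$, and otherwise
$$
F=S-\frac\rho2\,I\!\left(\frac{D-\zeta^2}{\rho\chi}\right). \tag{7}
$$
Informally, $M$ describes the coordinates of the center of a cloud of nodes at level $\kappa m$. The cloud has $e^{mS}$ nodes, its center has residual $m\zeta$, and the last term of (7) accounts for the fraction of the cloud inside the sphere.

The exponent is
$$
\Theta=\sup\left\{F:\ 0\le\kappa\le1,\ \ M=\frac1{1+e^{-a_0-a_1X-a_2Z}},\ \ (a_0,a_1,a_2)\in\mathbb R^3,\ \ \kappa\,\mathbb EM\le\lambda\right\}. \tag{8}
$$

### B. Results

**Lemma 1.** *The maximum of $F$ over all profiles is attained and positive. At any maximizer, $\kappa,\chi,Q>0$ and $\zeta^2<D$. Let $\beta$ attain the infimum in (6) there, and put*
$$
\tau=\sqrt{\frac{Q+s}\rho},\qquad B=\frac{\beta\zeta}{2\tau},\qquad w=\frac{\beta\chi}{1+\beta\chi}.
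$$
*Then the following hold.*

*(a) For some $\mu\ge0$, we have $M=\eta(X+\tau Z)$ almost surely, where $\eta(t)=1/(1+e^{\mu-B(2t-1)})$. In particular, the maximum equals $\Theta$.*

*(b) $\kappa\,\mathbb E[\eta'(X+\tau Z)^2]<\rho$.*

*(c) $-\rho\log(1-w^2)<4\chi$.*

*(d) If $\beta=0$, then $\Theta=h(\lambda_*)$. If $\beta>0$, then $B>0$.*

*Proof:* See Appendix A.

**Lemma 2.** *Under (3), for every $\kappa\in(0,1]$ and $\varepsilon>0$, we have $N_{\lfloor\kappa m\rfloor}\le e^{m(\Theta+\varepsilon)}$ w.h.p.*

*Proof:* See Appendix B.

**Lemma 3.** *Under (3), if $\kappa$ belongs to a maximizing profile and $\varepsilon>0$, then $N_{\lfloor\kappa m\rfloor}\ge e^{m(\Theta-\varepsilon)}$ w.h.p.*

*Proof:* See Appendix C.

**Theorem 1.** *In the binary Gaussian model of Section II-B, under (3), the number of nodes visited by the sparsity-aware sphere decoder satisfies*
$$
\frac1m\log N\longrightarrow\Theta\quad\text{in probability}.
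$$
*The supremum in (8) is attained, and $\Theta>0$.*

*Proof:* Lemma 3 gives the lower bound. For the upper bound, fix an integer $J$ and apply Lemma 2 at $\kappa=1/J,2/J,\dots,1$. By (2), w.h.p. $N\le m\,2^{m/J+1}e^{m(\Theta+\varepsilon)}$. Let $J\to\infty$ and $\varepsilon\to0$. The last assertion follows from Lemma 1. ∎

*Remark 1:* The parameters $p$ and $\lambda$ can be chosen separately. Comparing (8) at $\lambda$ and at $1$, with $p$ fixed, gives the exact exponential saving of the sparsity-aware decoder over the classical decoder on the same signal.

## IV. Comparison with the Expected Complexity

Exhaustive search examines $e^{mh(\lambda_*)+o(m)}$ vectors. Define
$$
D_0=(1+c)\big[s+\lambda_*(1-p)+p(1-\lambda_*)\big].
$$

**Theorem 2.** *Assume (3) with $s>0$. If $D\ge D_0$, then*
$$
\Theta=\lim\frac1m\log\mathbb EN=h(\lambda_*).
$$
*If $D<D_0$, then $\Theta<h(\lambda_*)$, and there is a $\delta>0$ such that $N\le e^{-\delta m}\,\mathbb EN$ w.h.p.*

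*Proof:* Every profile satisfies
$$
F\le S\le\kappa\,h(\min(1/2,\lambda/\kappa))\le h(\lambda_*).
$$
Moreover, $S=h(\lambda_*)$ only for $\kappa=1$ and $M\equiv\lambda_*$. For that profile $\zeta^2+\rho\chi=D_0$, so $F=S$ exactly when $D\ge D_0$. Since the maximum of $F$ is attained, $\Theta=h(\lambda_*)$ if and only if $D\ge D_0$. The first assertion now follows from Theorem 1 and the deterministic bound $N\le e^{mh(\lambda_*)+o(m)}$.

Suppose that $D<D_0$. By Lemma 1(d), $B>0$ at a maximizer. Differentiating (7) with that profile fixed gives $\partial F/\partial s=-B$. If $\Theta_\varepsilon$ denotes the exponent with $s$ replaced by $(1-\varepsilon)s$, it follows that
$$
\Theta_\varepsilon\ge\Theta+Bs\varepsilon-o(\varepsilon).
$$
Let $\mathbb P'$ be the model with noise variance $(1-\varepsilon)\sigma^2$ and the same radius. With $\mathbb P'$-probability tending to one, Theorem 1 gives $N\ge e^{m\Theta_\varepsilon-o(m)}$, and the law of large numbers gives $d\mathbb P/d\mathbb P'\ge e^{-nI(1-\varepsilon)/2-o(m)}$. Therefore
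$$
\liminf\frac1m\log\mathbb EN\ge\Theta_\varepsilon-\frac{1+c}2I(1-\varepsilon).
$$
Since $I(1-\varepsilon)=O(\varepsilon^2)$, the right side exceeds $\Theta$ for small $\varepsilon>0$. Theorem 1 completes the proof. ∎

*Remark 2:* In [1], the radius is chosen so that the sphere contains the true point with a prescribed probability. When that probability is fixed, $\alpha\to1$, and hence $D=(1+c)s<D_0$. In this setting the exact mean of [1] overestimates the typical complexity by an exponential factor at every fixed SNR.

## V. An Application: Square Systems at High SNR

For $\ell\in(0,\infty]$, let $\theta(\ell)$ be the supremum in (8) with $c=s=p=0$, $D=1$ and $\lambda=\ell$, but with $\kappa$ ranging over $(0,\infty)$. The function $\theta$ is nondecreasing.

**Theorem 3.** *In the binary Gaussian model, let $n=m$ and $\|\mathbf x_\star\|_0\le l$. Suppose that*
$$
\sigma^2=o(m),\qquad\frac{d^2}{m\sigma^2}\to\alpha\in(0,\infty),\qquad\frac d{\log m}\to\infty,\qquad\frac ld\to\ell\in(0,\infty].
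$$
*Then $0<\theta(\ell)<\infty$ and $d^{-1}\log N\to\theta(\ell)$ in probability. If $\alpha=1$, the same limit holds for Schnorr–Euchner search with the same column order, initial radius $d$, and radius reduced to the residual of each improved solution.*

*Proof:* Fix a large $K$ and put $m'=\lceil Kd\rceil=o(m)$. By (4), the first $m'$ levels form the tree of an $m'\times m'$ problem with $c=s=0$ and $D=K^{-2}$. If $\ell<\infty$, this problem has $\lambda=\ell/K$ and, by exchangeability, $p=0$. If $\ell=\infty$, the sparsity constraint is eventually void on these levels. Changing signs of columns then lets us take $\mathbf x_\star=0$ and $\lambda=1$.

When $c=s=0$, replacing $(\kappa,\lambda,D)$ by $(K\kappa,K\lambda,K^2D)$ multiplies $F$ by $K$. Theorem 1 therefore gives
$$
\frac1d\log\sum_{k\le m'}N_k\to\theta_K>0,
$$
where $\theta_K$ is the supremum defining $\theta(\ell)$ restricted to $\kappa\le K$.

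Now let $k>m'$. By (5) and Chernoff's bound, a node at Hamming distance at least $11d^2/k$ from $\mathbf x_\star^k$ survives with probability at most $(e/11)^{k/2}\le2^{-k}$. Counting all the remaining nodes gives
$$
\mathbb EN_k\le1+e^{kh(11d^2/k^2)}\le1+e^{\varepsilon_Kd},\qquad\varepsilon_K=\sup_{t\ge K}t\,h(11/t^2).
$$
Here $\varepsilon_K\to0$ as $K\to\infty$, while $\theta_K$ is nondecreasing. Since $\log m=o(d)$, Markov's inequality shows that these levels are negligible for large $K$. Thus $d^{-1}\log N\to\theta_K$ for every large $K$. Consequently $\theta_K$ is eventually constant and equals $\theta(\ell)$.

For the last assertion, fix $\varepsilon\in(0,1/2)$ and split the binary vectors according to whether their Hamming distance from $\mathbf x_\star$ is below $\delta m$. By (5),
$$
\mathbb P\Big(\min_{\mathbf x}\|\mathbf y-\mathbf H\mathbf x\|^2\le(1-\varepsilon)m\sigma^2\Big)\le e^{mh(\delta)-mI(1-\varepsilon)/2}+2^m\,\mathbb P(\chi_m^2\le\sigma^2/\delta).
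$$
Both terms tend to zero if $\delta$ is small. Hence w.h.p. the updated radius always stays between $(1-\varepsilon)d$ and $d$. The node count lies between the fixed-radius counts for these two radii. The smaller count has normalized logarithm tending to $(1-\varepsilon)\theta(\ell/(1-\varepsilon))\ge(1-\varepsilon)\theta(\ell)$. Let $\varepsilon\to0$. ∎

*Remark 3:* When the SNR is of order $\log m$, Theorem 3 gives $\log N\asymp m/\sqrt{\log m}$ for the classical decoder, with an exact constant, even with radius updates. In contrast, [19] gives a polynomial-time detector at the maximum-likelihood threshold, which lies at this order of SNR.

## VI. Conclusion

For binary Gaussian instances in the proportional regime, we have determined the typical complexity exponent of sparsity-aware sphere decoding. At fixed SNR, it agrees with the exponent of the mean only when the sphere constraint gives no exponential saving over exhaustive search. We have not treated the ternary alphabet of [1], because Lemma 1 relies on estimates specific to two symbols. The effect of radius updates at fixed SNR also remains open.

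## Appendix

### A. Proof of Lemma 1

For $t\in(0,1)$, write $V=V(t)=t(1-t)$. The function
$$
f(t)=\frac{t\log(1/t)}{1-t}=\int_0^1\frac{t}{u+(1-u)t}\,du
$$
is concave. Thus $h(t)/V+\log V=f(t)+f(1-t)\le\log4$, that is, $h(t)\le V\log(4/V)$. Elementary maximization over $V$ gives
$$
h(t)\le\frac4e\sqrt V,\qquad h(t)-bV\le4e^{-b-1}\quad(b\ge0). \tag{9}
$$

*1) Existence.* The set of profiles is compact under weak convergence. Each $F_\beta$ is continuous, since the law of $Z$ is fixed and $M$ is bounded. Hence $F$ is upper semicontinuous and attains its maximum.

For $M\equiv\lambda_*$ and $\kappa\downarrow0$, we have $\zeta^2+\rho\chi\to cs<D$. So $F=S>0$ for small positive $\kappa$. At a maximizer, therefore, $S>0$, which implies $\kappa,\chi,Q>0$. Finiteness of $F$ implies $\zeta^2<D$.

*2) First-order conditions.* Put
$$
b=\frac{\rho\beta}{2(1+\beta\chi)}=\frac{\rho w}{2\chi},\qquad C=B-b .
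$$
Near the maximizer, (7) is a continuously differentiable function of $(\kappa,S,\chi,Q,W)$, with
$$
dF=dS-b\,d\chi-B\,(dQ-2\tau\,dW+\tau^2d\kappa)+\tfrac12\log(1-w)\,d\kappa .
$$
Identify a profile with the measure $\kappa\cdot\mathrm{Law}(X,Z,M)$. These measures form a convex set on which the five arguments are linear. With $b,B,\tau,w$ held fixed, the maximizer therefore also maximizes
$$
\tilde\kappa\,\mathbb E\Big[h(\tilde M)-bV(\tilde M)-B(\tilde M-X-\tau Z)^2+\tfrac12\log(1-w)\Big] \tag{10}
$$
over all profiles $(\tilde\kappa,\tilde M)$. Comparison with $\tilde\kappa=0$ gives
$$
S\ge b\chi-\frac\kappa2\log(1-w)+B\kappa\,\mathbb E(M-X-\tau Z)^2 . \tag{11}
$$

Next fix $\tilde\kappa=\kappa$. The constraint $\kappa\,\mathbb E\tilde M\le\lambda$ is linear and strictly feasible, so it has a Lagrange multiplier $\mu\ge0$. With $R=X+\tau Z$, it follows that $M$ almost surely maximizes
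$$
t\longmapsto h(t)+CV(t)+\big(B(2R-1)-\mu\big)t,\qquad t\in[0,1]. \tag{12}
$$

If $\beta=0$, then $b=B=w=0$, and (a)–(c) are immediate. In this case (10) says that $S$ is maximal, so $F=S=h(\lambda_*)$. Assume from now on that $\beta>0$.

*3) Proof of (c).* By (11) and the arithmetic–geometric mean inequality,
$$
S^2\ge\Big(\frac{\rho w}2-\frac\kappa2\log(1-w)\Big)^2\ge-\rho\kappa\,w\log(1-w)\ge-\rho\kappa\log(1-w^2).
$$
The last step follows by comparing the power series term by term. By (9), $S^2\le16e^{-2}\kappa\chi<4\kappa\chi$. This proves (c).

*4) A stability estimate.* Define
$$
\Gamma(t)=\int_0^tV(u)\,du=\frac{t^2}2-\frac{t^3}3,\qquad T=\kappa\,\mathbb E[Z\,\Gamma(M)].
$$
We claim that
$$
2bT<\rho\tau . \tag{13}
$$
Put $U=|M-X|$, $Z'=(1-2X)Z$ and $q=\mathbb EU^2=Q/\kappa$. The variable $Z'$ is standard normal. Since $V(t)=V(1-t)$,
$$
W=\kappa\,\mathbb E[Z'U],\qquad T=\kappa\,\mathbb E[Z'\Gamma(U)].
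$$
Use $\Gamma(t)\le t^{3/2}/(3\sqrt2)$, $\mathbb E(Z'_+)^2=1/2$ and $\mathbb E(Z'_+)^4=3/2$. Hölder's inequality gives
$$
W\le\kappa\sqrt{q/2},\qquad(T_+/\kappa)^4\le q^3/216 . \tag{14}
$$

Let $v=\rho\tau/(\kappa\sqrt q)$. From $\rho\tau^2\ge\kappa q$ and $\rho\ge\kappa$, we get $v\ge1$ and $\tau\ge\sqrt q/v$. Since $\zeta=\rho\tau-W$,
$$
\frac Bb=(1+\beta\chi)\Big(1-\frac W{\rho\tau}\Big)\ge1-\frac1{\sqrt2}.
$$
In particular $B>0$, which completes (d). Also,
$$
\mathbb E(M-X-\tau Z)^2\ge q+\tau^2-\sqrt2\,\tau\sqrt q\ge(2-\sqrt2)\,\tau\sqrt q\ge(2-\sqrt2)\,q/v .
$$
Substitute these two bounds into (11), and use $S-b\chi\le4\kappa e^{-b-1}$ from (9). The result is
$$
bq\le4(3+2\sqrt2)\,v\,e^{-b-1}.
$$
Combining this with (14) and $b^3e^{-b}\le27e^{-3}$ yields
$$
\Big(\frac{2bT_+}{\rho\tau}\Big)^4\le\frac{2b^4q}{27v^4}\le\frac8{27}(3+2\sqrt2)\,b^3e^{-b-1}\le8(3+2\sqrt2)\,e^{-4}<0.86 .
$$
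This proves (13).

*5) Proof of (a) and (b).* A maximizer of (12) lies in $(0,1)$ and solves
$$
\psi(t)=B(2R-1)-\mu,\qquad\text{where}\quad\psi(t)=\log\frac t{1-t}-C(1-2t).
$$
Note that $V\psi'=1+2CV$.

If $C\ge-2$, then $\psi$ is strictly increasing. The maximizer is thus a continuous function $\eta(R)$.

If $C<-2$, then $\psi$ has a unique zero $t_0\in(0,1/2)$, by concavity on that interval. It increases on $(0,t_0)$, is positive on $(t_0,1/2)$, and satisfies $\psi(1-t)=-\psi(t)$. The part $h+CV$ of (12) is symmetric about $1/2$. Hence the maximizer $\eta(R)$ follows the two outer branches of $\psi^{-1}$, with a single jump from $t_0$ to $1-t_0$.

In both cases, the function $\eta+2C\,\Gamma(\eta)$ has derivative $2BV(\eta)$ except possibly at one point. It is continuous when $C\ge-2$. When $C<-2$, its jump is
$$
\int_{t_0}^{1-t_0}V\psi'\,dt=-\int_{t_0}^{1-t_0}(1-2t)\psi(t)\,dt\le0 .
$$
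Gaussian integration by parts therefore gives
$$
W+2CT\le2B\tau\chi,\qquad\text{with equality if }C\ge-2. \tag{15}
$$

The definitions of $B$ and $b$ give $W=\rho\tau-2B\tau/\beta$ and $1/\beta=\rho/(2b)-\chi$. Thus $W-2B\tau\chi=-C\rho\tau/b$, and (15) becomes
$$
C\,(2bT-\rho\tau)\le0,\qquad\text{with equality if }C\ge-2.
$$
By (13), the case $C<-2$ is impossible, and the equality forces $C=0$. This proves (a).

Finally, $\eta'=2BV(\eta)$ and $b=B$. Integration by parts gives $2bT=\kappa\tau\,\mathbb E[\eta'(R)^2]$, so (13) is exactly (b). ∎

### B. Proof of Lemma 2

Let $k=\lfloor\kappa m\rfloor$. We work in (4), writing $\mathbf y$ and $\mathbf x_\star$ for $\mathbf y_k$ and $\mathbf x_\star^k$. Put $\Theta'=\Theta+\varepsilon/2$. By Lemma 1 and compactness, there is a finite set $\mathcal B\subset[0,\infty)$, containing a positive number, such that
$$
\min_{\beta\in\mathcal B}F_\beta<\Theta'\quad\text{for every profile}. \tag{16}
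$$
For $\mathbf u\in[0,1]^k$ and $z\ge0$, define $S(\mathbf u)=m^{-1}\sum_ih(u_i)$, $\chi(\mathbf u)=m^{-1}\sum_iV(u_i)$, and
$$
\Psi(\mathbf u,z)=\min_{\beta\in\mathcal B}\Big\{S(\mathbf u)+\frac\beta2\Big(\frac{d^2}{m^2}-z^2\Big)-\frac r{2m}\log\big(1+\beta\chi(\mathbf u)\big)\Big\}.
$$

*1) Reduction to centers.* Fix $L\ge2$. Call an $L$-tuple of binary vectors *regular* if all its pairwise squared distances lie in one interval of length $m/L^2$. By Ramsey's theorem, there is an $R_L$, independent of $m$, such that every $R_L$-tuple contains a regular $L$-tuple. If $N_k>0$, sample $R_L$ survivors independently and uniformly. A union bound shows that
$$
N_k^L\le\binom{R_L}L\cdot\#\{\text{regular }L\text{-tuples of survivors}\}. \tag{17}
$$
The mean $\mathbf u$ of such a tuple lies in
$$
\mathcal U=\Big\{\mathbf u\in\{0,1/L,\dots,1\}^k:\ \sum_iu_i\le l\Big\},\qquad|\mathcal U|\le(L+1)^k .
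$$
At most $\prod_i\binom L{Lu_i}\le e^{LmS(\mathbf u)}$ binary tuples have mean $\mathbf u$.

For a regular tuple $(\mathbf x_1,\dots,\mathbf x_L)$ with mean $\mathbf u$, let $\boldsymbol\Xi$ have columns $\mathbf x_a-\mathbf u$. Then $\boldsymbol\Xi^T\boldsymbol\Xi=-\frac12\boldsymbol\Pi\boldsymbol\Delta\boldsymbol\Pi$, where $\boldsymbol\Delta$ is the matrix of squared distances and $\boldsymbol\Pi$ projects onto $\mathbf 1^\perp$. By regularity, $\boldsymbol\Delta$ is within $m/L$ in operator norm of a multiple of $\mathbf 1\mathbf 1^T-\mathbf I$.

The $L-1$ eigenvalues of $\boldsymbol\Xi^T\boldsymbol\Xi$ on $\mathbf 1^\perp$ therefore differ by at most $m/L$. Their sum is $Lm\chi(\mathbf u)$, so each is at least $m(\chi(\mathbf u)-1/L)_+$. Consequently,
$$
\mathbb Ee^{-\beta\|\mathbf G\boldsymbol\Xi\|_F^2/(2m)}\le\big(1+\beta(\chi(\mathbf u)-1/L)_+\big)^{-r(L-1)/2}\le e^{r\beta}\big(1+\beta\chi(\mathbf u)\big)^{-rL/2}.
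$$
Markov's inequality and a union bound show that w.h.p., simultaneously for all $\mathbf u\in\mathcal U$ and $\beta\in\mathcal B$,
$$
\sum_{\substack{\text{regular tuples}\\\text{with mean }\mathbf u}}e^{-\beta\|\mathbf G\boldsymbol\Xi\|_F^2/(2m)}\le e^{m+r\beta}(L+1)^k\,e^{LmS(\mathbf u)}\big(1+\beta\chi(\mathbf u)\big)^{-rL/2}. \tag{18}
$$

The columns of $\boldsymbol\Xi$ sum to zero. Hence a tuple of survivors satisfies
$$
\|\mathbf G\boldsymbol\Xi\|_F^2=\sum_a\|\mathbf y-\mathbf G\mathbf x_a\|^2-L\|\mathbf y-\mathbf G\mathbf u\|^2\le L\big(d^2-\|\mathbf y-\mathbf G\mathbf u\|^2\big).
$$
Combine this with (17) and (18), and take $L$th roots. For a sufficiently large fixed $L$, we obtain w.h.p.
$$
\frac1m\log N_k\le\max_{\mathbf u\in\mathcal U}\Psi\Big(\mathbf u,\frac{\|\mathbf y-\mathbf G\mathbf u\|}m\Big)+\frac\varepsilon2 . \tag{19}
$$

*2) Gaussian comparison.* We use Gordon's inequality in the form of [20, Theorem II.1(i)]. Let $\mathbf a$ and $\mathbf v$ range over compact sets, let $\varphi$ be continuous, and let $\mathbf A,\mathbf g,\mathbf g'$ have independent standard normal entries. For every real $t$,
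$$
\mathbb P\Big(\min_{\mathbf a}\max_{\mathbf v}\{\mathbf v^T\mathbf A\mathbf a+\varphi\}<t\Big)\le2\,\mathbb P\Big(\min_{\mathbf a}\max_{\mathbf v}\{\|\mathbf a\|\mathbf v^T\mathbf g'+\|\mathbf v\|\mathbf g^T\mathbf a+\varphi\}\le t\Big).
$$
No convexity is required.

The function $\Psi(\mathbf u,\cdot)$ is continuous and nonincreasing, and it tends to $-\infty$. Let $z(\mathbf u)$ be the largest $z\ge0$ with $\Psi(\mathbf u,z)\ge\Theta'$, discarding those $\mathbf u$ for which there is none. Condition on $\mathbf x_\star$. Apply the inequality with $\mathbf a=(\mathbf x_\star-\mathbf u,\sigma)$, $\|\mathbf v\|=1$ and $\varphi=-mz(\mathbf u)$, and let $t\downarrow0$.

The probability that the maximum in (19) is at least $\Theta'$ is then at most twice the probability that some $\mathbf u\in\mathcal U$ satisfies
$$
\Psi\big(\mathbf u,\hat\zeta(\mathbf u)_+\big)\ge\Theta',\qquad m\hat\zeta(\mathbf u)=\|\mathbf g'\|\sqrt{\|\mathbf u-\mathbf x_\star\|^2+\sigma^2}-\mathbf g^T(\mathbf u-\mathbf x_\star)+\sigma g_0 . \tag{20}
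$$
Here $\mathbf g'\in\mathbb R^r$, $\mathbf g\in\mathbb R^k$ and $g_0$ are independent and standard normal.

Every subsequence of dimensions has a further subsequence along which, almost surely, $\|\mathbf g'\|^2/m\to c+\kappa$, $\sigma g_0/m\to0$, and the empirical law of $(x_{\star,i},g_i)$ converges with its second moments to the law of $(X,Z)$. Suppose that (20) held infinitely often along it. A limit point of the empirical laws of $(x_{\star,i},g_i,u_i)$ would then be a profile contradicting (16). The probability of (20) thus tends to zero, and (19) proves the lemma. ∎

### C. Proof of Lemma 3

Fix a maximizing profile and use the notation of Lemma 1. Let $k=\lfloor\kappa m\rfloor$, and abbreviate (4) as in Appendix B. We have
$$
\Theta=S-\frac\rho2I(1-w),\qquad\zeta^2+\rho\chi(1-w)\le D .
$$

*1) Construction of a center.* Put $\omega=\kappa\,\mathbb E\eta'(X+\tau Z)/\rho$. Integration by parts shows that $\omega=W/(\rho\tau)$. With an independent standard normal vector $\mathbf g$, set $\mathbf u^0=\eta(\mathbf x_\star+\tau\mathbf g)$ and $\mathbf z^{-1}=0$, and iterate
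$$
\mathbf z^j=\frac{\mathbf y-\mathbf G\mathbf u^j}{\sqrt r}+\omega\mathbf z^{j-1},\qquad\mathbf u^{j+1}=\eta\Big(\mathbf u^j+\frac{\mathbf G^T\mathbf z^j}{\sqrt r}\Big).
$$
Superscripts here are iteration indices, and $\eta$ acts entrywise. The iteration is only a device in the proof, so it may use $\mathbf x_\star$.

We apply the state evolution theorem [21, Theorem 1 and Corollary 2], conditionally on $(\mathbf x_\star,\boldsymbol\nu_k,\mathbf g)$. Its two Lipschitz maps are taken to be $\mathbf a\mapsto\eta(\mathbf x_\star+\mathbf a)-\mathbf x_\star$ and $\mathbf v\mapsto\boldsymbol\nu_k/\sqrt r-\mathbf v$. The limits that it requires exist by the law of large numbers.

In this case the theorem reads as follows. Let $(Y_j)_{j\ge0}$ be centered, jointly Gaussian and independent of $X$. Let $Y_0$ have variance $\tau^2$ and be independent of the other $Y_j$, and let
$$
\rho\,\mathbb E[Y_{i+1}Y_{j+1}]=s+\kappa\,\mathbb E\big[(\eta(X+Y_i)-X)(\eta(X+Y_j)-X)\big].
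$$
By induction, every $Y_j$ has variance $\tau^2$, and $Q>0$ gives the required nondegeneracy. Then, for fixed $i$ and $j$, the empirical law of $\mathbf u^j$ converges in probability to the law of $\eta(X+Y_j)$, which is that of $M$. In addition, $\langle\mathbf z^i,\mathbf z^j\rangle/r\to\mathbb E[Y_{i+1}Y_{j+1}]$ in probability.

Let $t_j$ be the correlation of $Y_j$ and $Y_{j+1}$. Expand in Hermite polynomials and use $1-t^a\le a(1-t)$ for integers $a\ge1$ and $|t|\le1$. This gives
$$
1-t_{j+1}=\frac\kappa{2\rho\tau^2}\,\mathbb E\big(\eta(X+Y_j)-\eta(X+Y_{j+1})\big)^2\le\frac\kappa\rho\,\mathbb E[\eta'(X+\tau Z)^2]\,(1-t_j).
$$
By Lemma 1(b), $t_j\to1$. For $j\ge1$,
$$
\frac{\|\mathbf y-\mathbf G\mathbf u^j\|^2}{m^2}\xrightarrow{\ \mathbb P\ }\rho^2\tau^2(1-2\omega t_j+\omega^2),
$$
and the right side tends to $\rho^2\tau^2(1-\omega)^2=\zeta^2$ as $j\to\infty$.

Choose $w'>w$ close to $w$. Then choose $j$ large and $\delta>0$ small, and set $\mathbf u=(1-\delta)\mathbf u^j$. Recall that $\|\mathbf G\|=O(\sqrt m)$ w.h.p. The quantities $S(\mathbf u)$ and $\chi(\mathbf u)$ converge in probability to constants $S'$ and $\chi'$, and $m^{-1}\sum_iu_i$ converges to a constant smaller than $\lambda$. Moreover, $\|\mathbf y-\mathbf G\mathbf u\|\le m\zeta'$ w.h.p. for a constant $\zeta'$ close to $\zeta$. By continuity and Lemma 1(c), we can arrange that
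$$
\zeta'^2+\rho\chi'(1-w')<D,\qquad-\rho\log(1-w'^2)<4\chi',\qquad S'-\frac\rho2I(1-w')>\Theta-\varepsilon . \tag{21}
$$

*2) Conditioning.* Reveal $\mathbf x_\star$, $\boldsymbol\nu_k$ and $\mathbf g$. Then reveal the matrix-vector products used above, including $\mathbf G\mathbf x_\star$, $\mathbf G\mathbf u$ and $\mathbf G^T(\mathbf y-\mathbf G\mathbf u)$. There are boundedly many, and each involves a vector determined by earlier information.

Let $\mathbf P$ project orthogonally to the vectors multiplied by $\mathbf G^T$, and let $\mathbf P'$ project orthogonally to those multiplied by $\mathbf G$. Successive Gaussian conditioning shows that, given the revealed information, $\mathbf G$ has the law of
$$
\mathbf G_0+\mathbf P\tilde{\mathbf G}\mathbf P'.
$$
Here $\mathbf G_0=\mathbf G-\mathbf P\mathbf G\mathbf P'$ is known and has bounded rank, and $\tilde{\mathbf G}$ is a fresh standard Gaussian matrix. W.h.p., $\|\mathbf G_0\|=O(\sqrt m)$ and $\|\mathbf G^T(\mathbf y-\mathbf G\mathbf u)\|=O(m^{3/2})$. Fix revealed data for which these bounds and the conclusions of step 1 hold.

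Let $\pi$ be the product law on $\{0,1\}^k$ with mean $\mathbf u$, and write $\boldsymbol\xi=\mathbf x-\mathbf u$. Under $\pi$, the variances of $\|\mathbf x\|_0$, $\|\boldsymbol\xi\|^2$ and $\log\pi(\mathbf x)$ are $O(m)$. For the last of these, use the boundedness of $V(t)\log^2(t/(1-t))$. Also,
$$
\mathbb E_\pi\|(\mathbf I-\mathbf P')\boldsymbol\xi\|^2=O(1),\qquad\mathbb E_\pi\|\mathbf G_0\boldsymbol\xi\|^2=O(m),\qquad\mathbb E_\pi\langle\mathbf y-\mathbf G\mathbf u,\mathbf G\boldsymbol\xi\rangle^2=O(m^3).
$$
By Chebyshev's inequality, there is a set $\mathcal T$ with $\pi(\mathcal T)\ge1/2$, determined by the revealed data, on which uniformly
$$
\begin{gathered}
\|\mathbf x\|_0\le l,\qquad\|\boldsymbol\xi\|^2=m\chi'+o(m),\qquad\pi(\mathbf x)\le e^{-mS'+o(m)},\\
\|(\mathbf I-\mathbf P')\boldsymbol\xi\|\le m^{1/4},\qquad\|\mathbf G_0\boldsymbol\xi\|\le m^{3/4},\qquad|\langle\mathbf y-\mathbf G\mathbf u,\mathbf G\boldsymbol\xi\rangle|\le m^{7/4}.
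\end{gathered}
$$
On the event $\|\tilde{\mathbf G}\|=O(\sqrt m)$, which holds w.h.p., every $\mathbf x\in\mathcal T$ satisfies
$$
\|\mathbf y-\mathbf G\mathbf x\|^2\le m^2\zeta'^2+\|\tilde{\mathbf G}\boldsymbol\xi\|^2+o(m^2).
$$
Put $\hat{\boldsymbol\xi}=\boldsymbol\xi/\|\boldsymbol\xi\|$. By the first inequality of (21), a node $\mathbf x\in\mathcal T$ survives whenever
$$
\|\tilde{\mathbf G}\hat{\boldsymbol\xi}\|\le\sqrt{(1-w')r}+o(\sqrt m). \tag{22}
$$

*3) Second moment.* Let
$$
\Omega=\pi\big\{\mathbf x\in\mathcal T:\ \|\tilde{\mathbf G}\hat{\boldsymbol\xi}\|^2\le(1-w')r\big\}.
$$
Cramér's theorem for $\chi_r^2$ gives $\mathbb E\Omega=e^{-rI(1-w')/2+o(m)}$.

Consider two nodes of $\mathcal T$ with $t=\langle\hat{\boldsymbol\xi},\hat{\boldsymbol\xi}'\rangle$. Apply Chernoff's bound to the sum of their two squared norms, with parameter $\beta'/2$, where $\beta'=w'/(1-w')$. The probability that both nodes are counted in $\Omega$ is at most
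$$
e^{w'r}\big[(1+\beta')^2-\beta'^2t^2\big]^{-r/2}=e^{-rI(1-w')}(1-w'^2t^2)^{-r/2}.
$$
Convexity gives $-\log(1-w'^2t^2)\le-t^2\log(1-w'^2)$. Since $\|\boldsymbol\xi'\|^2=m\chi'+o(m)$, the second inequality of (21) yields a constant $\gamma<2$ such that, for large $m$,
$$
(1-w'^2t^2)^{-r/2}\le\exp\big(\gamma\langle\hat{\boldsymbol\xi},\boldsymbol\xi'\rangle^2\big).
$$
For fixed $\hat{\boldsymbol\xi}$, Hoeffding's inequality gives $\pi(|\langle\hat{\boldsymbol\xi},\boldsymbol\xi'\rangle|\ge a)\le2e^{-2a^2}$. The last exponential therefore has bounded $\pi$-expectation, and $\mathbb E\Omega^2\le e^{o(m)}(\mathbb E\Omega)^2$.

By the Paley–Zygmund inequality, $\Omega\ge\mathbb E\Omega/2$ with probability at least $e^{-o(m)}$. On that event, the bound on $\pi(\mathbf x)$ shows that at least
$$
K=\Big\lceil\exp\Big(mS'-\frac{m\rho}2I(1-w')-o(m)\Big)\Big\rceil
$$
nodes of $\mathcal T$ satisfy $\|\tilde{\mathbf G}\hat{\boldsymbol\xi}\|\le\sqrt{(1-w')r}$.

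*4) Concentration.* The $K$th smallest of the numbers $\|\tilde{\mathbf G}\hat{\boldsymbol\xi}\|$, $\mathbf x\in\mathcal T$, is a $1$-Lipschitz function of $\tilde{\mathbf G}$ in Frobenius norm. By step 3, it is at most $\sqrt{(1-w')r}$ with probability at least $e^{-o(m)}$. Gaussian concentration implies that its median is at most $\sqrt{(1-w')r}+o(\sqrt m)$, and then that the same bound holds for the function itself w.h.p.

Thus w.h.p. at least $K$ nodes satisfy (22) and survive. The third inequality of (21) completes the proof. ∎
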